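# LAGRANGE MULTIPLIERS AND EFFICIENT COALITIONS OF OBJECTIVES IN PSEUDOCONVEX MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

90C29, 90C46, 05D05

A set of objectives for which a given feasible point is efficient is called an efficient coalition. For regular pseudoconvex programs with real analytic objectives, we prove without a constraint qualification that an objective with a positive Lagrange multiplier belongs to at least a fraction $1/(\varphi+1)$ of the efficient coalitions. Here $\varphi$ is the number of faces of the feasible set through the point. The constant is best possible for every feasible set, once free variables may be added. The efficient coalitions satisfy Frankl's union-closed sets conjecture when the feasible set is strictly convex and each objective is analytic or has no nonzero direction of constancy. For unconstrained $C^\infty$ convex programs, the same assertion is equivalent to the full conjecture.

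## 1. Introduction

Let $x^*$ be a feasible point of the problem

$$\text{(MP)}\qquad \begin{aligned}\min\quad&\big(f_1(x),\dots,f_q(x)\big)\\ \text{subject to}\quad& g_j(x)\leqslant 0,\ j=1,\dots,m,\\ &x\in X\subseteq R^n.\end{aligned}$$

The set $X$ is open and convex, and all the functions are locally Lipschitz, pseudoconvex, and regular at $x^*$. Write $S$ for the feasible set and $Q=\{1,\dots,q\}$.

We call $A\subseteq Q$ an *efficient coalition* if no $x\in S$ satisfies $f_i(x)\leqslant f_i(x^*)$ for all $i\in A$ with at least one strict inequality. Let $\mathcal E$ be the family of efficient coalitions, including the empty one. The *share* of the objective $f_r$ is

$$p_r=\frac{|\{A\in\mathcal E: r\in A\}|}{|\mathcal E|}.$$

Ben-Israel, Ben-Tal and Zlobec [1] replaced constraint qualifications by equality sets and cones of directions of constancy. Zlobec [17] and Egudo, Weir and Mond [4] carried this approach over to several objectives, and Zhou and Sun [16] considered nonsmooth pseudoconvex data. The equality set $Q^{r=}(x^*)$ in [16] consists of the objectives which still cannot be improved after $f_r$ is dropped. This suggests dropping objectives in all possible ways and comparing the outcome with the multipliers.

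Adding an objective can create efficiency, but it can also destroy efficiency by breaking a tie. The inequality $p_r\geqslant1/2$ says that adding $f_r$ to a uniformly random set of the other objectives creates efficiency at least as often as it destroys it. We ask: *what share does a positive Lagrange multiplier guarantee?*

Subsets of objectives have been studied before. Lowe, Thisse, Ward and Wendell [9] showed, in our terms, that a point of a convex program is weakly efficient exactly when $\mathcal E\ne\{\emptyset\}$. Malivert and Boissard [10] weakened the convexity, and Ehrgott and Nickel [5] studied how many objectives are needed to decide efficiency. We know of no work on shares.

The family $\mathcal E$ is closed under unions, since a point which dominates $x^*$ on $A\cup B$ dominates it on $A$ or on $B$. Frankl's conjecture [2] asserts that a finite union-closed family with a nonempty member has an element in at least half of its members. Gilmer [7] obtained the first constant fraction, and Jiang [8] has announced $0.38288$. These results do not locate the element. Indeed, Ellis, Ivan and Leader [6] showed that all elements of a smallest nonempty member can be arbitrarily rare.

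Poonen [11] proved the conjecture for relatively complemented lattices, and Reinhold [12] for lower semimodular ones. Poonen's result covers linear objectives without constraints, where $\mathcal E$ is the face lattice of a polytope. Reinhold's proof is an injection along covering relations, a principle isolated by Colbert [3, Lemma 3.14]. Our counting starts from that principle, although Example 3.5 shows that it does not suffice here.

We answer the question for a class of objectives containing all the analytic ones, under arbitrary constraints of the above kind. The guaranteed share is $1/(\varphi+1)$, where $\varphi$ counts the faces of $S$ containing $x^*$, whatever the numbers of objectives and variables. Section 3 proves this, gives companion bounds which admit nonsmooth objectives with no nonzero direction of constancy, and deduces a case of Frankl's conjecture. Section 4 shows that all the bounds are sharp on $S\times R^N$ for every $S$. Section 5 determines which classes of convex objectives, closed under sums and affine substitutions, admit any guarantee in the unconstrained case.

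## 2. Preliminary Definitions and Lemmas

We assume that $S\neq\{x^*\}$, since otherwise every subset of $Q$ is an efficient coalition. For a cone $M$, put $M^*=\{\nu:\nu^Td\geqslant0\ \text{for all } d\in M\}$. The Clarke subdifferential is denoted by $\partial$, and the relative interior by ri.

DEFINITION 2.1: A locally Lipschitz function $h:X\to R$ is *pseudoconvex* if, whenever $h(y)<h(x)$, there is $\beta>0$ with

$$h\big(x+t(y-x)\big)\leqslant h(x)-t\beta,\qquad 0\leqslant t\leqslant1 .$$

It is *regular* at $x^*$ if, for every $d$, the one-sided derivative $h'(x^*,d)$ exists and equals $\max\{\xi^Td:\xi\in\partial h(x^*)\}$.

A pseudoconvex function is quasiconvex. Suppose that $z$ lies between $x$ and $y$ and that $h(z)>\max\{h(x),h(y)\}$. Some $w$ between $x$ and $z$ has $h(y)<h(w)<h(z)$, and the definition fails for the pair $w,y$. In particular, $S$ is convex.

As in [16], $D_h^<$ is the set of $d$ such that $h(x^*+td)<h(x^*)$ for all small $t>0$. The cones $D_h^{\leqslant}$ and $D_h^=$ are defined in the same way. We write $D_i^=$ for $D_{f_i}^=$ and $D_A^=$ for $\bigcap_{i\in A}D_i^=$, and likewise for the other two signs. An intersection over the empty set is $R^n$.

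**Lemma 2.2.** (Compare [16, Lemma 2.4].) *Let $h$ be pseudoconvex and regular at $x^*$.*

(a) *$D_h^<=\{d:\xi^Td<0\text{ for all }\xi\in\partial h(x^*)\}$, and this set is open.*

(b) *$D_h^{\leqslant}$ is a convex cone and is the disjoint union of $D_h^<$ and $D_h^=$. Every $\xi\in\partial h(x^*)$ is nonpositive on it.*

PROOF: If $h(x^*+td)<h(x^*)$ for one $t>0$, pseudoconvexity gives $h'(x^*,d)<0$, which in turn gives $d\in D_h^<$. Together with regularity and the compactness of $\partial h(x^*)$, this proves (a) and the decomposition in (b). The cone $D_h^{\leqslant}$ is convex by quasiconvexity, and $h'(x^*,\cdot)\leqslant0$ on it. ∎

DEFINITION 2.3: Such a function $h$ is *faithful* at $x^*$ if $\partial h(x^*)$ is a single vector and $D_h^=$ is a linear subspace. It is *strict* at $x^*$ if $D_h^==\{0\}$.

If $\partial h(x^*)=\{\xi\}$, Lemma 2.2 gives $D_h^==D_h^{\leqslant}\cap\xi^\perp$, which is a convex cone. Faithfulness then only requires this cone to be symmetric. Hence every real analytic pseudoconvex function is faithful. So is every differentiable function which is *faithfully convex* in the sense of Rockafellar [14], that is, convex and affine on a segment only if affine on the whole line through it. Strictly convex and strictly pseudoconvex functions are strict, whether smooth or not.

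Let $D=\{t(x-x^*):x\in S,\ t\geqslant0\}$ be the cone of feasible directions. It is convex but need not be closed. Put $D(A)=D\cap D_A^{\leqslant}$. By quasiconvexity and Lemma 2.2,

$$A\in\mathcal E\iff D(A)\subseteq D_A^=. \tag{2.1}$$

For a subspace $L$ and $B\subseteq Q$, the *equality set of $B$ on $L$* is

$$B^=(L)=\{i\in B: L\cap D_B^{\leqslant}\subseteq D_i^=\}.$$

For $L=R^n$ and $B=Q\setminus\{r\}$ this is the set $Q^{r=}(x^*)$ of [16].

DEFINITION 2.4: A nonzero $\lambda\in R_+^q$ is a *multiplier* if there are $\xi_i\in\partial f_i(x^*)$ with $\sum_{i\in Q}\lambda_i\xi_i\in D^*$. Its *support* is $\{i:\lambda_i>0\}$.

Let $J^=$ index the constraints which vanish on all of $S$, and let $J^<(x^*)$ index the other active constraints. Any nonzero $\lambda\in R^q_+$ occurring in the Lagrange rule

$$0\in\sum_{i\in Q}\lambda_i\partial f_i(x^*)+\sum_{j\in J^<(x^*)}\mu_j\partial g_j(x^*)-\Big[\bigcap_{j\in J^=}D_{g_j}^=\Big]^*,\qquad\mu_j\geqslant0,$$

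is a multiplier. This is because $D$ lies in $D_{g_j}^{\leqslant}$ for active $j$, and in $D_{g_j}^=$ for $j\in J^=$.

Theorem 3.3 of [16] asserts a rule of this type, with all $\lambda_i>0$, at every efficient point. That assertion fails for the objectives $x_1,x_2$ on the unit disc at $(-1,0)$, where $\lambda_2=0$ is forced. We do not use it. The following standard facts are enough.

**Lemma 2.5.** *The support of a multiplier is an efficient coalition. Every nonempty efficient coalition contains the support of a multiplier.*

PROOF: Let $C$ be the support of a multiplier $\lambda$, and let $d\in D(C)$. The numbers $\lambda_i\xi_i^Td$, $i\in C$, are nonpositive and have a nonnegative sum. They therefore vanish, and $d\in D_C^=$ by Lemma 2.2.

Now let $\emptyset\neq A\in\mathcal E$, and let $P$ be the convex hull of $\bigcup_{i\in A}\partial f_i(x^*)$, which is compact. A point of $P\cap D^*$ gives the required multiplier. If there is none, separation gives $d\in D^{**}=\operatorname{cl}D$ with $\xi^Td<0$ on $P$. After a small perturbation we may take $d\in D$. Then $d\in D\cap D_A^<$, contrary to (2.1). ∎

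Faces of convex sets are understood as in [13, Section 18]. They need not be exposed, and the set itself is a face. Let

- $\varphi$ be the number of faces of $S$ containing $x^*$;
- $\psi$ be the number of those which have positive dimension.

Both may be infinite. We have $\psi=\varphi-1$ if $x^*$ is an extreme point of $S$, and $\psi=\varphi$ otherwise. In either case $\psi\geqslant 1$.

The map $G\mapsto S\cap(x^*+G)$ is a dimension-preserving bijection from the nonempty faces of $D$ onto the faces of $S$ containing $x^*$. Its inverse sends a face $F$ to the cone generated by $F-x^*$. So we may count faces of $D$ instead. From now on all faces are nonempty.

## 3. Lower Bounds for the Share of an Objective

This section contains the main theorem and its consequences. Fix a multiplier $\lambda$ with support $C$, and vectors $\xi_i$ as in Definition 2.4. Let $Q_F$ index the objectives which are faithful at $x^*$. For $A\subseteq Q$, let $G(A)$ be the smallest face of $D$ containing $D(A)$. For a face $G$ of $D$ and $Z\subseteq Q$, put

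$$\pi_G(Z)=(Z\cap Q_F)^=(\operatorname{span}G).$$

The next lemma enlarges a coalition in such a way that it can be recovered as an equality set.

**Lemma 3.1.** *Let $A\in\mathcal E$, $A\subseteq Q_F$ and $r\in C\setminus A$. There is $A'\in\mathcal E$ with $A\cup\{r\}\subseteq A'\subseteq A\cup C$ such that*

$$\pi_{G(A)}(Z)=A\qquad\text{whenever } A\subseteq Z\subsetneq A'. \tag{3.1}$$

PROOF: Put $G=G(A)$, $L=\operatorname{span}G$, $V=D_A^=$ and $W=L\cap V$. Since $A\subseteq Q_F$, the set $V$ is a subspace. By (2.1), $D(A)\subseteq W$.

Choose $e\in\operatorname{ri}D(A)$. Then $e\in\operatorname{ri}G$, by [13, Theorems 18.1 and 18.2]. If $d\in L\cap D_A^{\leqslant}$, then for small $\varepsilon>0$ we have

$$e+\varepsilon d\in G\cap D_A^{\leqslant}\subseteq D(A)\subseteq V .$$

As $e\in V$, it follows that

$$L\cap D_A^{\leqslant}\subseteq V. \tag{3.2}$$

Introduce an extra index $0$, with $\xi_0=-\sum_{i\in C}\lambda_i\xi_i$ and $\lambda_0=1$. The vector $\xi_0$ is nonpositive on $D$. Let $P=(C\setminus A)\cup\{0\}$ and

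$$\Lambda=\Big\{\beta\in R_+^P:\ \sum_{i\in P}\beta_i\xi_i\in W^\perp\Big\}.$$

For $i\in A$, the vector $\xi_i$ is nonpositive on the subspace $V$ and hence orthogonal to it. Therefore $(\lambda_i)_{i\in P}\in\Lambda$. Among the $\beta\in\Lambda$ with $\beta_r>0$, choose one whose support $K$ is minimal.

No nonzero $\gamma\in\Lambda$ is supported on a proper subset of $K$. If $\gamma_r>0$, this follows directly from minimality. If $\gamma_r=0$, subtract from $\beta$ the largest multiple of $\gamma$ which keeps it nonnegative. The result lies in $\Lambda$, has smaller support and has the same $r$th coordinate, again contradicting minimality.

Set $A'=A\cup(K\setminus\{0\})$, and let $d\in D(A')$. Then $d\in W$, so $\sum_{i\in K}\beta_i\xi_i^Td=0$. All the terms are nonpositive, so all vanish. Lemma 2.2 gives $d\in D_i^=$ for $i\in K\setminus\{0\}$. Since also $d\in V$, we obtain $A'\in\mathcal E$.

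Finally, let $A\subseteq Z\subsetneq A'$. By (3.2), $A\subseteq\pi_G(Z)$. The set $Y=(Z\cap Q_F)\setminus A$ is a proper subset of $K$. Thus no nontrivial nonnegative combination of the $\xi_i$, $i\in Y$, vanishes on $W$. Gordan's theorem of the alternative, applied in $W$, gives $d\in W$ with $\xi_i^Td<0$ for all $i\in Y$. For these $i$ we have $\partial f_i(x^*)=\{\xi_i\}$, so $d\in D_i^<$. Consequently $d\in L\cap D_{Z\cap Q_F}^{\leqslant}$, and no element of $Y$ belongs to $\pi_G(Z)$. ∎

**Theorem 3.2.** *Let $C$ be the support of a multiplier of* (MP) *at $x^*$.*

(a) *If every objective is faithful at $x^*$, then*

$$p_r\geqslant\frac1{\varphi+1}\qquad\text{for all } r\in C.$$

(b) *If every objective is faithful or strict at $x^*$, then*

$$p_r\geqslant\frac1{\psi+2}\qquad\text{for all } r\in C.$$

(c) *Under the hypothesis of* (b),

$$\frac1{|C|}\sum_{r\in C}p_r\geqslant\frac1{\psi+1}.$$

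PROOF: We may assume that $\varphi$ is finite. Let $N_r^+$ and $N_r^-$ count the efficient coalitions which contain and omit $r$, respectively. For each pair $(A,r)$ as in Lemma 3.1, fix one set $A'$.

(a) Fix $r\in C$. On the efficient coalitions omitting $r$, the map $A\mapsto(A',G(A))$ is injective, because $A=\pi_{G(A)}(A'\setminus\{r\})$. Hence $N_r^-\leqslant\varphi N_r^+$.

(b) Let

$$\mathcal U=\{A\subseteq Q: D(A)=\{0\}\}.$$

This family is contained in $\mathcal E$ and is closed under taking supersets. If $A\in\mathcal E\setminus\mathcal U$, then $\{0\}\neq D(A)\subseteq D_A^=$. So $A$ contains no strict objective, whence $A\subseteq Q_F$, and $G(A)$ has positive dimension.

The argument of (a) now shows that at most $\psi N_r^+$ members of $\mathcal E\setminus\mathcal U$ omit $r$. The map $A\mapsto A\cup\{r\}$ shows that at most $N_r^+$ members of $\mathcal U$ omit $r$. Thus $N_r^-\leqslant(\psi+1)N_r^+$.

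(c) Call $(A,r)\in\mathcal E\times C$ *positive* if $r\in A$, and *negative* otherwise. It suffices to map the negative pairs to the positive pairs with at most $\psi$ preimages each. Fix a cyclic order on $C$. We use cyclic shifts, as in the familiar construction of disjoint paths in a cube [15].

Let $(A,r)$ be negative. If $A\in\mathcal U$, send it to $(A\cup\{r\},r)$. If $A\notin\mathcal U$, list $A'\setminus A$ in cyclic order as $r_1,\dots,r_s$, beginning with $r_1=r$, and put

$$Z_t=A\cup\{r_1,\dots,r_t\},\qquad 0\leqslant t\leqslant s .$$

Let $t$ be the first index with $Z_t\in\mathcal U$, or $t=s$ if there is none. Then $t\geqslant1$, $Z_t\in\mathcal E$ and $Z_{t-1}\notin\mathcal U$. Send $(A,r)$ to the positive pair $(Z_t,r_t)$.

Now take a positive pair $(B,i)$. If $B\setminus\{i\}\in\mathcal U$, it can arise only from the first rule, so it has one preimage. If $B\setminus\{i\}\notin\mathcal U$, it can arise only from the second rule. By (3.1), a preimage $(A,r)$ then satisfies

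$$A=\pi_{G(A)}(B\setminus\{i\}).$$

Moreover, $r$ is the cyclic successor of $i$ within $B\setminus A=\{r_1,\dots,r_t\}$, with $r=i$ if this set is a singleton. The preimage is therefore determined by the face $G(A)$, for which there are at most $\psi$ choices. Hence $\sum_{r\in C}N_r^-\leqslant\psi\sum_{r\in C}N_r^+$. ∎

**Corollary 3.3.** *Suppose that the objectives are real analytic and that $r$ lies in the support of a multiplier. If $x^*\in\operatorname{ri}S$, then $p_r\geqslant1/2$. If the active constraints are real analytic and $k=|J^<(x^*)|$, then $p_r\geqslant1/(2^k+1)$.*

PROOF: In the first case $\varphi=1$.

In the second case, $D$ is the intersection of the cones $D_{g_j}^{\leqslant}$ over the active $j$. Each of these is the disjoint union of the open set $D^<_{g_j}$ and the subspace $D_{g_j}^=$, and $D\subseteq D_{g_j}^=$ for $j\in J^=$. Suppose that $d,d'\in D$ belong to the same subspaces $D_{g_j}^=$, $j\in J^<(x^*)$. Then $d-\varepsilon d'$ and $d'-\varepsilon d$ lie in $D$ for small $\varepsilon>0$, so $d$ and $d'$ generate the same face. Every face is generated by a point of its relative interior. Hence $\varphi\leqslant2^k$, and Theorem 3.2(a) applies. ∎

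We call $S$ *strictly convex* if the open segment between any two distinct points of $S$ lies in $\operatorname{ri}S$. This holds, for example, if all the constraints are strictly pseudoconvex.

**Corollary 3.4.** *Suppose that $S$ is strictly convex or that $x^*\in\operatorname{ri}S$, and that every objective is faithful or strict at $x^*$. Then every nonempty efficient coalition contains an objective with share at least $1/2$. In particular, $\mathcal E$ satisfies Frankl's conjecture. If some multiplier has support $Q$, the average size of an efficient coalition is at least $q/2$.*

PROOF: The only face of positive dimension containing $x^*$ is $S$, so $\psi=1$. Apply Lemma 2.5 and Theorem 3.2(c), noting that the average size is $\sum_{r\in Q}p_r$. ∎

The criterion in [3, Lemma 3.14] gives $p_r\geqslant1/2$ when every member of $\mathcal E$ omitting $r$ is covered, in the inclusion order, by a member containing $r$. Under the hypotheses of Corollary 3.4 this can fail for all $r$ at once.

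EXAMPLE 3.5: Let $S=\{x\in R^3:\|x\|^2\leqslant2x_3\}$ and $x^*=0$, so that $D=\{d:d_3>0\}\cup\{0\}$. Take the ten objectives $\pm\ell_1,\dots,\pm\ell_5$, where

$$\ell_j(x)=x_1\cos(2\pi j/5)+x_2\sin(2\pi j/5)-x_3 .$$

In the plane $x_3=1$, the lines $\ell_j=0$ form a pentagram. No three are concurrent, and each has crossing points of the others on both of its sides.

Given an objective $f_r$, choose a crossing point $v$ with $f_r(v)<0$. The four objectives vanishing at $v$ form an efficient coalition $A$, and $D(A)$ is the ray through $v$. A proper superset of $A$ is efficient exactly when it contains some $i$ with $f_i(v)>0$. So the covers of $A$ are the sets $A\cup\{i\}$ with $f_i(v)>0$, and none of them contains $r$.

## 4. Sharpness of the Bounds for an Arbitrary Feasible Set

We now keep the constraints, add free variables, and choose the objectives. For $N\geqslant1$, the set $S\times R^N$ has exactly $\varphi$ faces containing $(x^*,0)$, all of positive dimension. The three bounds of Theorem 3.2 at this point are therefore $1/(\varphi+1)$, $1/(\varphi+2)$ and $1/(\varphi+1)$.

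**Theorem 4.1.** *Let $S$ and $x^*$ be given, and let $\varepsilon>0$. Each of the following can be achieved on $S\times R^N$ at $(x^*,0)$, for some $N\geqslant1$, with $(1,\dots,1)$ as a multiplier.*

(a) *If $\varphi<\infty$: the objectives are linear, some share equals $1/(\varphi+1)$, and the mean share is less than $1/(\varphi+1)+\varepsilon$.*

(b) *If $\varphi<\infty$: one objective is strictly convex, the others are linear, and some share equals $1/(\varphi+2)$.*

(c) *If $\varphi=\infty$: the objectives are linear and the mean share is less than $\varepsilon$.*

PROOF: Translate so that $x^*=0$. Choose $d_1,\dots,d_s\in D$ which span $\operatorname{span}D$, and define $Ty=\sum_{i=1}^sy_id_i$. Take a linear map $E:R^n\to R^s$ with $TEx=x$ on $\operatorname{span}D$. Introduce a free variable $u\in\ker T$ and put $y=Ex+u$. As $(x,u)$ runs over $D\times\ker T$, the vector $y$ runs over $\{y:Ty\in D\}$. The first $s$ objectives will be $y_1,\dots,y_s$.

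We claim that the efficient coalitions inside $\{1,\dots,s\}$ are exactly the sets

$$\{i: d_i\notin G\},\qquad G\text{ a face of }D. \tag{4.1}$$

Let $A\subseteq\{1,\dots,s\}$ have complement $B$, and put $b=\sum_{j\in B}d_j$. The smallest face containing all $d_j$, $j\in B$, is

$$G_B=\{d\in D: tb-d\in D\text{ for some }t>0\}.$$

Suppose that $d_i\in G_B$ for some $i\in A$, with $tb-d_i\in D$. The vector $y$ equal to $t$ on $B$, to $-1$ at $i$ and to $0$ elsewhere shows that $A$ is not efficient.

Conversely, suppose that $Ty\in D$, that $y_j\leqslant0$ for all $j\in A$, and that $y_i<0$ for some $i\in A$. For large $t$,

$$tb-|y_i|d_i=Ty+\sum_{j\in B}(t-y_j)d_j+\sum_{j\in A\setminus\{i\}}|y_j|d_j\in D,$$

so $d_i\in G_B$. Thus $A$ is efficient exactly when $G_B$ contains no $d_i$ with $i\in A$. This proves the claim.

If the list $d_1,\dots,d_s$ includes relative interior points of $\kappa$ distinct faces, these faces give $\kappa$ distinct sets in (4.1). We can therefore make the number of sets (4.1) equal to $\varphi$ when $\varphi$ is finite, and arbitrarily large otherwise.

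For (a) and (c), take $l\geqslant2$ and further free variables $w_1,\dots,w_{l-1}$. Add the $l$ objectives

$$w_1,\ \dots,\ w_{l-1},\qquad w_l=-\sum_{i=1}^sy_i-\sum_{j=1}^{l-1}w_j .$$

The objectives sum to zero. Hence $(1,\dots,1)$ is a multiplier and the full coalition is efficient.

A proper coalition containing some $w_j$ is not efficient. Indeed, raise one omitted objective by $1$, lower $w_j$ by $1$, and leave the rest unchanged. This gives a feasible direction, because $y$ is then zero or a coordinate vector.

So $\mathcal E$ consists of the sets (4.1) and the full coalition, and each $w_j$ has share $1/|\mathcal E|$. The mean share tends to the same number as $l\to\infty$. This proves (a) and (c).

For (b), take instead one further free variable $w$, and add the two objectives $-w$ and

$$h=-\sum_{i=1}^sy_i+\max\{w,0\}+\|x\|^2+\|u\|^2+w^2 .$$

The function $h$ is strictly convex. The linear form $w-\sum y_i$ is a subgradient of $h$ at the origin, so $(1,\dots,1)$ is a multiplier.

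A coalition containing $h$ and omitting some $y_i$ is not efficient, since raising that $y_i$ slightly lowers $h$. A coalition containing $-w$ and omitting $h$ is not efficient, since $w$ can be raised. The two coalitions containing $h$ and all the $y_i$ are efficient, because only the origin makes all these functions nonpositive. Hence $|\mathcal E|=\varphi+2$, and $-w$ belongs only to the full coalition. ∎

For the cone over a polygon with $v$ vertices, the best guarantee for faithful objectives at the apex is thus $1/(2v+3)$ when free variables are allowed. At the apex of a circular cone in $R^3$ there is no positive guarantee.

## 5. Classes of Convex Objective Functions

It remains to examine the hypothesis on the objectives. In this section the programs are unconstrained unless stated otherwise.

DEFINITION 5.1: An *admissible class* is a collection $\mathcal H$ of real-valued convex functions, each defined on some $R^n$, which contains the affine functions and is closed under addition and under composition with affine maps.

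Below, $\mathcal F$ denotes a union-closed family of subsets of a finite set $I\neq\emptyset$, with $\emptyset,I\in\mathcal F$. It is enough to consider such families in Frankl's conjecture. The *frequency* of an element is the fraction of members containing it, and $\rho(\mathcal F)$ is the largest frequency. For $A\subseteq I$, let $A^\circ$ be the largest member of $\mathcal F$ contained in $A$.

**Theorem 5.2.** *Let $\mathcal H$ be admissible. Every $\mathcal F$ is the family of efficient coalitions of an unconstrained program with objectives in $\mathcal H$ if and only if $\mathcal H$ contains a nondifferentiable function. In that case $(1,\dots,1)$ can be made a multiplier.*

PROOF: Suppose that $\mathcal H$ has a nondifferentiable member. Its restriction to a suitable line is a function $h\in\mathcal H$ with $h'_-(0)<h'_+(0)$, by [13, Theorem 25.2]. For large $c$, the function $\theta(t)=h(ct)+h(-ct)-2h(0)$ belongs to $\mathcal H$ and satisfies $\theta(0)=0$ and $\theta(t)\geqslant|t|$.

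Take variables $t_i$ for $i\in I$ and $y_{F,i}$ for $i\in F\in\mathcal F$. Work in the vector space defined by the equations $\sum_{i\in F}y_{F,i}=0$, $F\in\mathcal F$. Let $x^*$ be the origin and

$$f_i=t_i+\sum_{F\in\mathcal F,\ F\ni i}\theta(y_{F,i}-t_i).$$

Since $f_i\geqslant y_{F,i}$ for $i\in F$, we have $\sum_{i\in F}f_i\geqslant0$. So each $F\in\mathcal F$ is efficient. The case $F=I$ shows that the origin minimises $\sum_if_i$, so $(1,\dots,1)$ is a multiplier.

Let $A\notin\mathcal F$. Put $t_i=y_{F,i}=0$ for $i\in A^\circ$, and $t_i=y_{F,i}=-1$ for $i\in A\setminus A^\circ$. If $F\subseteq A$, then $F\subseteq A^\circ$ and its equation holds. Every other equation can be satisfied by choosing the $y_{F,i}$ with $i\notin A$. At this point $f_i=t_i$ for all $i\in A$, so $A$ is not efficient.

Conversely, suppose that differentiable objectives gave the family consisting of $\emptyset$ and all subsets of $\{1,2,3\}$ with at least two elements. By Lemma 2.5, the three gradients would be nonzero and would point in pairwise opposite directions. This is impossible. ∎

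Differentiable objectives therefore do not give all families. Nevertheless, a single failure of faithful convexity lets them approximate the frequencies of any family.

**Theorem 5.3.** *Let $\mathcal H$ be admissible, and consider unconstrained programs with objectives in $\mathcal H$.*

(a) *If every member of $\mathcal H$ is differentiable and faithfully convex, then every objective in the support of a multiplier has share at least $1/2$.*

(b) *Otherwise, for every $\mathcal F$ and every $\varepsilon>0$, there is such a program with multiplier $(1,\dots,1)$ and*

$$\min_rp_r<\varepsilon,\qquad\max_rp_r<\rho(\mathcal F)+\varepsilon .$$

PROOF: Part (a) is Theorem 3.2(a) with $\varphi=1$.

For (b), replace $\mathcal F$ by a product of copies of itself on disjoint ground sets. This preserves $\rho(\mathcal F)$, so we may assume $1/|\mathcal F|<\varepsilon/2$. Add a new element $z$, and put

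$$I'=I\cup\{z\},\qquad\mathcal F'=\mathcal F\cup\{I'\}.$$

In $\mathcal F'$, the frequency of $z$ is below $\varepsilon/2$, and all frequencies are below $\rho(\mathcal F)+\varepsilon/2$. If $\mathcal H$ has a nondifferentiable member, apply Theorem 5.2 to $\mathcal F'$.

Assume now that all members are differentiable. One of them is affine on a segment but not on the line through it. Restrict it to that line, subtract the affine function, and translate or reflect the variable. We obtain $\theta\in\mathcal H$ and $\delta>0$ with

$$\theta\geqslant0,\qquad\theta=0\text{ on }[-\delta,0],\qquad\theta>0\text{ on }(0,\infty),\qquad\theta'(0)=0 .$$

Take $N$ blocks of variables $t^1,\dots,t^N$, each ranging over the vectors in $R^{I'}$ with coordinate sum zero. Let $x^*$ be the origin, and define

$$\Theta=\sum_{a=1}^N\sum_{F\in\mathcal F}\theta\Big(-\sum_{i\in F}t_i^a\Big),\qquad f_{a,i}=t_i^a+\Theta\quad(1\leqslant a\leqslant N,\ i\in I').$$

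Since $\nabla\Theta(0)=0$, the vector $(1,\dots,1)$ is a multiplier. Write a coalition as $A=(A_1,\dots,A_N)$ with $A_a\subseteq I'$. We claim that

$$\mathcal E=\{\emptyset\}\cup\big\{A\in(\mathcal F')^N: A_a=I'\text{ for some }a\big\}. \tag{5.1}$$

If $A$ is nonempty and no block equals $I'$, there is a direction with $t_i^a=-1$ whenever $i\in A_a$. It decreases every objective in $A$, so $A\notin\mathcal E$.

Suppose that some block equals $I'$. At a point where all objectives in $A$ are nonpositive, summing over that block gives $\Theta=0$. At such a point $f_{a,i}=t_i^a$, and $\sum_{i\in F}t_i^a\geqslant0$ for every $a$ and every $F\in\mathcal F'$. If all blocks belong to $\mathcal F'$, all objectives in $A$ must therefore vanish. Hence $A\in\mathcal E$.

Finally, suppose that $A_a\notin\mathcal F'$ for some $a$. Then $B=A_a\cap I$ is a proper subset of $I$. Set the other blocks of variables to zero and put

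$$t_i^a=\begin{cases}0,&i\in B^\circ,\\-1,&i\in B\setminus B^\circ,\\|I|,&i\in I\setminus B.\end{cases} \tag{5.2}$$

For $F\in\mathcal F$, the sum $\sum_{i\in F}t_i^a$ is zero if $F\subseteq B$ and positive otherwise. In particular $t_z^a=-\sum_{i\in I}t^a_i<0$. At a small positive multiple of this point, $\Theta=0$ and all objectives in $A$ are nonpositive. One of them is negative, since $z\in A_a$ or $B\neq B^\circ$. This proves (5.1).

The family (5.1) omits at most a fraction $(1-1/|\mathcal F'|)^N$ of $(\mathcal F')^N$. For large $N$, every share is therefore within $\varepsilon/2$ of the corresponding frequency in $\mathcal F'$. ∎

**Corollary 5.4.** *Consider the assertion that some objective has share at least $1/2$ whenever $\mathcal E\neq\{\emptyset\}$. For each of the following classes of programs, it is equivalent to Frankl's conjecture:*

(a) *unconstrained programs with objectives in any fixed class covered by Theorem* 5.3(b), *for example the $C^\infty$ convex functions;*

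(b) *programs with linear objectives and linear constraints.*

PROOF: The conjecture implies the assertion, because $\mathcal E$ is union-closed. Conversely, suppose that $\rho(\mathcal F)<1/2$. For (a), apply Theorem 5.3(b) with small $\varepsilon$. For (b), minimise the coordinates $t_i$, $i\in I$, subject to $\sum_{i\in F}t_i\geqslant0$ for all $F\in\mathcal F$, and take $x^*=0$. Members of $\mathcal F$ are efficient coalitions, and the vector (5.2) shows that no other set $B$ is. Thus $\mathcal E=\mathcal F$. ∎

## 6. Conclusion

For regular pseudoconvex programs with faithful objectives, a positive Lagrange multiplier guarantees the share $1/(\varphi+1)$. When free variables are allowed, no larger share is guaranteed for any feasible set. Among admissible classes of convex objectives without constraints, the guarantee is $1/2$ for the differentiable faithfully convex classes and $0$ for all others.

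Frankl's conjecture itself is not settled here. Corollary 3.4 proves it for the efficient coalitions of faithful or strict objectives over strictly convex sets. By Corollary 5.4, extending this to all polyhedra, or to all $C^\infty$ convex objectives, would prove the conjecture in full. We do not know whether it holds for convex quadratic objectives over a half-space.
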